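# A Short Proof That Invariant Predictors Can Be Found Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph surgery estimator is a conditional interventional distribution that can be computed from training data and is unaffected by a specified distribution shift. Lee, Rahman and Kocaoglu state that their algorithm ID4IP runs in polynomial time, is sound, and finds such an estimator whenever one exists. They build on a hedge characterization of conditional identifiability, which they obtain from earlier completeness theorems. We give a short, self-contained proof of both the characterization and the algorithmic guarantee. The hard direction follows from one explicit pair of strictly positive models, with a bit on each edge and a noisy parity equation at each vertex. Two small graphs show that the guarantee is false for the pseudocode exactly as printed. We prove it, for all graphs, after three local corrections.

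## 1 INTRODUCTION

A predictor trained in one environment may fail in another because some of the mechanisms that generate the data have changed. In a causal graph, these mechanisms can be marked as the children of a selection variable $S$. Subbaswamy, Schulam and Saria [13] proposed predicting the target $Y$ from an identifiable interventional distribution in which $S$ has no influence on $Y$.

Their motivating graph has edges $S\to M$, $Y\leftrightarrow M$ and $Y\to H\leftarrow M$. Conditioning on $M$ or $H$ opens a path from $S$ to $Y$. Nevertheless, $P(Y\mid do(M),H)\propto P(Y)P(H\mid Y,M)$ uses both features and is invariant. The search for such predictors in [13] takes exponential time. The main result of Lee, Rahman and Kocaoglu [7, Theorems 3.11, 3.12 and 4.3] is that a polynomial-time search around $Y$ finds one whenever one exists.

The difficulty is to show that a failed search rules out every other query, which requires proving that conditional queries are unidentifiable. The characterization used for this purpose [7, Theorem 3.2] is derived from two earlier results. One is the completeness of hedges for unconditional effects [9]; see also [4, 8]. The other is the reduction from conditional to unconditional effects [10, Theorem 6], [11]. Shpitser and Pearl prove this reduction by attaching a back-door path to a hedge and running an induction with several cases, using models that are not strictly positive. Kivva, Etesami and Kiyavash [6] give a proof with positive models that also allows experimental data. It starts from the unconditional theorem and distinguishes two cases, the second with three subcases. Karvanen [5] gives general operations for extending an existing pair of counterexample models to a larger graph.

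Our proof treats the conditional query directly. We put a parity equation on every vertex of a connected component, so we never have to choose a path from the hedge to the target or examine how the two intersect. No completeness theorem or rule of do-calculus is used, and positivity is automatic.

Several ingredients are known. The calculus of c-factors is due to Tian and Pearl [15]. Maximal ancestral confounded sets come from [12] and also appear as reachable closures [8] and hedge hulls [1]. Cancelling irrelevant factors of a conditional query goes back to Tian [14]. The description of the remaining factors by connectivity follows Correa and Bareinboim [2] and the edge-pruning test for d-separation [3]. Parity models on hedges are from [9], and enlarging state spaces is a standard device in such constructions [4, 5]. Systems with edge variables and vertex parity equations are due to Tseitin [16]. We prove every fact that we use. Our contributions are the following:

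1. We give one construction that proves the necessity of the graphical condition for all conditional queries.
2. We deduce soundness, the existence guarantee and polynomial running time for a corrected ID4IP.
3. We show by example that the printed algorithm needs the corrections.

## 2 BACKGROUND

This section fixes the model and the meaning of a graph surgery estimator.

**Definition 2.1 (Causal graph and model).** The graph $G$ has $n$ observed vertices $\mathbf V$ and $m$ directed or bidirected edges, with no directed cycle. A *model* assigns an independent latent variable to each bidirected edge. Each observed variable is a function of its parents, its incident latent variables and private noise, and it may ignore any of these arguments. Observed variables have finitely many states, and $P(\mathbf v)>0$ for all $\mathbf v$.

Positivity is the usual assumption under which identification formulas are defined. Our unidentifiability results hold a fortiori for any larger class of models.

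The selection variable $S\notin\mathbf V$ has only outgoing directed edges. It is fixed at its training value in all probabilities. We write $G_K$ for the subgraph induced by $K$, and $G_{\overline{\mathbf X}}$ for $G$ without the edges that have an arrowhead in $\mathbf X$. The set $Pa(K)$ consists of the parents of $K$ outside $K$, possibly including $S$. Every vertex is its own ancestor. A path is *active* given $\mathbf W$ if its non-colliders are outside $\mathbf W$ and its colliders are ancestors of $\mathbf W$. Two vertices are d-separated if no active path joins them.

**Definition 2.2 (Identifiability).** Let $\mathbf X,\mathbf Y,\mathbf W\subseteq\mathbf V$ be disjoint. The query $P(\mathbf Y\mid do(\mathbf X),\mathbf W)$, also written $P_{\mathbf x}(\mathbf y\mid\mathbf w)$, is *identifiable* if any two models with the same $P(\mathbf V)$ agree on it.

Two queries are called equal if they agree in every model.

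**Definition 2.3 (Graph surgery estimator [7]).** The query $P(Y\mid do(\mathbf X),\mathbf W)$ is *invariant* if $(Y\perp\!\!\!\perp S\mid\mathbf W)_{G_{\overline{\mathbf X}}}$. It is a *graph surgery estimator* if it is invariant, identifiable and different from $P(Y)$.

Our proofs also apply if $\mathbf X$ is added to the separating set.

**Definition 2.4 (C-components and C-forests).** A nonempty set is *c-connected* if the bidirected edges inside it connect it. The *c-components* of $K$ are its maximal c-connected subsets. A *C-forest* is a subgraph, not necessarily induced, that is connected by its bidirected edges and in which each vertex has at most one child. Its *roots* are its childless vertices.

The *c-factor* of $K\subseteq\mathbf V$ is $Q[K]=P(K\mid do(\mathbf V\setminus K))$.

## 3 FINDING GRAPH SURGERY ESTIMATORS THROUGH CLOSED SETS

We first characterize the identifiable queries, then apply the characterization to invariant prediction, and then state the algorithm. All proofs are in Appendix A.

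**Definition 3.1 (MACS and closed sets).** Let $K$ be c-connected. A set $T\supseteq K$ is *ancestral confounded* for $K$ if it is c-connected and each of its vertices has a directed path to $K$ inside $T$. The union of all such sets is again one. It is called the *maximal ancestral confounded set* (MACS) of $K$ and denoted $T_K$. A set is *closed* if each of its c-components $D$ satisfies $T_D=D$.

**Lemma 3.2.** *Let $K$ and $D$ be c-connected.*

1. *If $K\subseteq D$, then $T_K\subseteq T_D$. The set $T_K$ is closed.*
2. *$T_K$ can be computed in time $O(n(n+m))$.*
3. *If $T$ is closed, then $Q[T]$ is identifiable.*

**Definition 3.3 (Relevant set).** Given $P(\mathbf Y\mid do(\mathbf X),\mathbf W)$, let $A$ be the set of ancestors of $\mathbf Y\cup\mathbf W$ in $G_{\mathbf V\setminus\mathbf X}$. Let $\Gamma$ be $G_A$ without the directed edges out of $\mathbf W$. The *relevant set* $R$ is the union of the connected components of $\Gamma$ that meet $\mathbf Y$. Here connectivity ignores the types and directions of edges.

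Two properties are immediate. Every vertex of $\Gamma$ has a directed path in $\Gamma$ to $\mathbf Y\cup\mathbf W$, since a path in $G_A$ can be stopped at its first vertex in that set. Also, $\Gamma$ keeps all bidirected edges of $G_A$, so each c-component of $R$ is a c-component of $A$.

**Theorem 3.4.** *A query is identifiable if and only if its relevant set is closed.*

For the query $P(Y\mid do(M),H)$ of Section 1, the relevant set is $\{Y,H\}$. Its c-components are $\{Y\}=T_Y$ and $\{H\}=T_H$, so the query is identifiable.

The algorithm needs only Theorem 3.4. Translating it into the language of hedges gives [7, Theorem 3.2].

**Corollary 3.5 (Generalized hedge condition).** *The set $\mathbf Z=\mathbf W\setminus R$ is the unique maximal subset of $\mathbf W$ with*
$$P(\mathbf Y\mid do(\mathbf X),\mathbf W)=P(\mathbf Y\mid do(\mathbf X,\mathbf Z),\mathbf W\setminus\mathbf Z).$$
*The query is unidentifiable if and only if there are C-forests $F'\subset F$ with the same roots such that $F$ meets $\mathbf X\cup\mathbf Z$, $F'$ avoids it, and the roots are ancestors of $\mathbf Y\cup(\mathbf W\setminus\mathbf Z)$ in $G_{\overline{\mathbf X\cup\mathbf Z}}$.*

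### 3.1 CONSEQUENCES FOR GRAPH SURGERY ESTIMATORS

The next lemma explains why a search around the target suffices.

**Lemma 3.6.** *Let $P(Y\mid do(\mathbf X),\mathbf W)$ be identifiable and invariant, with relevant set $R$. Then $S\notin Pa(T_K)$ for every c-connected $K\subseteq R$.*

Taking $K=\{Y\}$ shows that no graph surgery estimator exists if $S\in Pa(T_Y)$, which is [7, Theorem 3.7]. The only other sets $K$ that we need are a child of $Y$, and $Y$ together with a bidirected neighbor. We call these sets *seeds*.

### 3.2 ALGORITHM DETAILS

Algorithm 1 is ID4IP [7] with its subroutines written inline. The three corrections are in bold.

> **Algorithm 1: Corrected ID4IP$(S,Y,G)$**
>
> 1. If $S\in Pa(T_Y)$, return FAIL.
> 2. Run steps 3–5 once for each of the following lists of seeds:
>    - (a) the empty list;
>    - (b) the sets $\{H\}$ with $Y\to H$;
>    - (c) the sets $\{Y,H\}$ with $Y\leftrightarrow H$, **skipping only those $H$ in the final set $T$ of pass (b)**.
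> 3. Set $T=T_Y$ and $\mathcal H=\emptyset$.
> 4. For each seed $K$: if $S\notin Pa(T_K)$ **and $T\cup T_K$ is closed**, accept $K$ by adding $T_K$ to $T$ and $H$ to $\mathcal H$.
> 5. Grow $\mathbf W$ greedily from $\mathcal H$ to $T\setminus\{Y\}$, one vertex at a time. **Disregard any $\mathbf W$ with $\mathbf W\cup Pa(T)=\emptyset$.** If a set remains, choose one and record $P(Y\mid do(Pa(T)),\mathbf W)$.
> 6. Return the recorded query with the lowest loss, or FAIL if none was recorded.

The guarantees do not depend on the loss, the order of the seeds or the choice in step 5. In particular, they cover choosing the last set and choosing the set with the lowest loss.

**Theorem 3.7.** *If $G$ admits a graph surgery estimator, then Algorithm 1 returns a query.*

**Theorem 3.8 (Soundness).** *Every query recorded by Algorithm 1 is a graph surgery estimator.*

The same proofs give a guarantee for the uncorrected pseudocode. It returns FAIL exactly when no query is both identifiable and invariant. Otherwise its first pass produces such a query, and this query is a graph surgery estimator if $Y$ has a parent.

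## 4 COMPLEXITY ANALYSIS

As in [7], we count graph operations and derivations of estimands. The numerical cost of evaluating a loss is treated separately.

**Theorem 4.1.** *Let $d\le 2n$ be the total number of seeds. Algorithm 1 computes at most $2d+1$ MACSs, in total time $O((d+1)n(n+m))$. It compares $O(n^2)$ queries, each obtained by marginalizing and conditioning one of at most three identifiable c-factors.*

Theorems 3.7, 3.8 and 4.1 together give the main result of [7] for the corrected algorithm.

## 5 EXAMPLES

We now show why the corrections are needed.

### 5.1 POOLING CAN DESTROY IDENTIFIABILITY

Consider the graph
$$S\to M\to H_1,\qquad H_1\leftarrow Y\to H_2,\qquad M\leftrightarrow H_2\leftrightarrow H_1 .$$
The sets $T_Y$, $T_{H_1}$ and $T_{H_2}$ are singletons, and $S$ is a parent of none of them. The printed algorithm pools them and forms $P(Y\mid do(M),H_1,H_2)$. Its relevant set has the c-component $D=\{H_1,H_2\}$, and $T_D=D\cup\{M\}$. By Theorem 3.4 the query is unidentifiable, contrary to [7, Theorem 3.8]. The closedness test in step 4 prevents this.

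### 5.2 SKIPPING CAN LOSE AN ESTIMATOR

Consider the graph
$$S\to H,\qquad Y\to H\leftarrow B,\qquad Y\leftrightarrow B\leftrightarrow H .$$
Every path from $S$ to $Y$ has the childless collider $H$, so $P(Y\mid B)$ is a graph surgery estimator. The printed algorithm rejects $T_H=\{Y,B,H\}$ but marks its vertices as visited, and therefore skips $B$. All three passes produce $P(Y)$, which Definition 2.3 excludes. Thus [7, Theorems 3.11 and 3.12] fail for the printed pseudocode. The corrections in steps 2(c) and 5 address this example.

## 6 CONCLUSION

A conditional query is identifiable exactly when its relevant set is closed, and one pair of parity models proves the hard direction. It follows that if any graph surgery estimator exists, one can be built from the MACS of the target and at most one seed. As in [7], the guarantee concerns existence. It does not say that the returned estimator has the lowest loss among all graph surgery estimators.

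## REFERENCES

[1] Sina Akbari, Jalal Etesami, and Negar Kiyavash. Experimental design for causal effect identification. arXiv:2205.02232, 2022.

[2] Juan D. Correa and Elias Bareinboim. General transportability of soft interventions: Completeness results. In *NeurIPS*, 2020.

[3] Adnan Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[4] Yimin Huang and Marco Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *AAAI*, 2006.

[5] Juha Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[6] Yaroslav Kivva, Jalal Etesami, and Negar Kiyavash. On identifiability of conditional causal effects. In *UAI*, PMLR 216, 2023.

[7] Kenneth Lee, Md Musfiqur Rahman, and Murat Kocaoglu. Finding invariant predictors efficiently via causal structure. In *UAI*, PMLR 216:1196–1206, 2023.

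[8] Ilya Shpitser. When does the ID algorithm fail? arXiv:2307.03750, 2023.

[9] Ilya Shpitser and Judea Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[10] Ilya Shpitser and Judea Pearl. Identification of conditional interventional distributions. In *UAI*, 2006. arXiv:1206.6876.

[11] Ilya Shpitser and Judea Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9:1941–1979, 2008.

[12] Ilya Shpitser and Judea Pearl. Dormant independence. In *AAAI*, 2008.

[13] Adarsh Subbaswamy, Peter Schulam, and Suchi Saria. Preventing failures due to dataset shift: Learning predictive models that transport. In *AISTATS*, pages 3118–3127, 2019.

[14] Jin Tian. Identifying conditional causal effects. In *UAI*, 2004.

[15] Jin Tian and Judea Pearl. On the testable implications of causal models with hidden variables. In *UAI*, pages 519–527, 2002.

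[16] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

## A PROOFS

### A.1 PROOF OF LEMMA 3.2

*Part 1.* The set $T_K\cup D$ is ancestral confounded for $D$, so $T_K\subseteq T_D$. Any set that is ancestral confounded for $T_K$ is also ancestral confounded for $K$, so $T_{T_K}=T_K$.

*Part 2.* Start from $T=\mathbf V$. Alternately replace $T$ by the ancestors of $K$ in $G_T$ and by the c-component of $T$ containing $K$, until neither step changes $T$. No step removes a vertex of $T_K$, and the final set is ancestral confounded for $K$. It therefore equals $T_K$. The procedure uses $O(n)$ graph searches.

*Part 3.* With $\mathbf U$ denoting the latent variables,
$$Q[T]=\mathbb E_{\mathbf U}\prod_{V_i\in T}P(v_i\mid pa_i,\mathbf U)\ \ge\ P(\mathbf v)>0 .$$
For $L\subseteq T$ this gives
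$$Q[L]=\sum_{T\setminus L}Q[T]\quad\text{if $L$ has no parent in $T\setminus L$,}\tag{1}$$
$$Q[T]=Q[L]\,Q[T\setminus L]\quad\text{if no bidirected edge joins $L$ to $T\setminus L$.}\tag{2}$$
For (1), sum in reverse topological order. For (2), note that the two products involve disjoint sets of latent variables.

In case (2), $Q[T]$ also determines $Q[L]$. Let $T_i$ be the first $i$ vertices of $T$ in a topological order. Each $Q[T_i]$ is determined by (1). If the $i$th vertex is in $L$, then (2) gives
$$Q[T_i]/Q[T_{i-1}]=Q[T_i\cap L]/Q[T_{i-1}\cap L],$$
and the product of these ratios is $Q[L]$.

Thus both steps of Part 2 preserve identifiability of $Q[T]$. Since $Q[\mathbf V]=P(\mathbf V)$, every $Q[T_K]$ is identifiable. By (2), the c-factor of a closed set is a product of such factors. ∎

### A.2 PROOF OF THEOREM 3.4

**Sufficiency.** Every edge of $G_A$ between $R$ and $A\setminus R$ is directed out of $\mathbf W$. By (1) and (2),
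$$P_{\mathbf x}(\mathbf y,\mathbf w)=\Big(\sum_{R\setminus(\mathbf Y\cup\mathbf W)}Q[R]\Big)\Big(\sum_{A\setminus(R\cup\mathbf W)}Q[A\setminus R]\Big).$$
The second factor depends only on $\mathbf x$ and $\mathbf w$. Hence, as a function of $\mathbf y$,
$$P_{\mathbf x}(\mathbf y\mid\mathbf w)\ \propto\sum_{R\setminus(\mathbf Y\cup\mathbf W)}Q[R].\tag{3}$$
If $R$ is closed, this is identifiable by Lemma 3.2.

**Necessity.** Bits are added modulo 2, and a vector is *even* if its entries sum to 0. We use one elementary fact.

> **Parity fact.** Put independent fair bits on the edges of a connected multigraph, and at each vertex add the incident bits. The resulting vector is uniform among even vectors. In particular, any proper subfamily of its entries consists of independent fair bits.

Indeed, the map from edge bits to vertex sums is linear, so its output is uniform on its image. The image consists of even vectors because each edge has two ends. It contains the indicator of any two vertices, by using a path between them, and these indicators span the even vectors.

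*The base model.* Let $C$ be a connected component of $\Gamma$ that meets $\mathbf Y$. Put one bit on each edge of this component. The bit on a bidirected edge is a fair latent variable. The bit on a directed edge is a coordinate of the variable at its tail. Each vertex $v$ in $O=C\cap(\mathbf Y\cup\mathbf W)$ has one more coordinate $b_v$, and we set $b_v=0$ on $C\setminus O$. Variables outside $C$ are constant.

Each $v\in C$ has $k_v\ge1$ coordinates, because it lies in $O$ or has an outgoing directed edge in $\Gamma$. Let $s_v$ be the sum of the bits on all edges at $v$. The vertex draws a private noise bit $\xi_v$ with $\Pr(\xi_v=1)=1/4$. It then chooses its own coordinates uniformly subject to
$$s_v+b_v=\xi_v .\tag{4}$$

Given the inputs of $v$, each value of its coordinates has probability $2^{1-k_v}\Pr(\xi_v=s_v+b_v)$. The joint law of all edge bits and $b$ is therefore positive and proportional to $\prod_{v\in C}\Pr(\xi_v=s_v+b_v)$. Summing out the edge bits with the parity fact gives
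$$P(b)\ \propto\sum_{s\text{ even}}\Pr(\xi=s+b)=\Pr\Big(\sum_{v\in C}\xi_v=\sum_{v\in O}b_v\Big).\tag{5}$$

Let $E$ be the event $\sum_{v\in O}b_v=0$, which depends only on $\mathbf Y$ and $\mathbf W$. The set $C$ avoids $\mathbf X$, the only coordinates of $\mathbf W$ are bits $b_v$, and at least one bit $b_v$ belongs to $\mathbf Y$. So (5) yields
$$P_{\mathbf x}(E\mid\mathbf w)=\Pr\Big(\sum_{v\in C}\xi_v=0\Big)=\frac{1+2^{-|C|}}2 .\tag{6}$$
If some of the independent noise bits are made fair instead, the same calculation gives $1/2$.

*The two models.* Suppose that a c-component $D$ of $R$ has $T:=T_D\ne D$. Then $T$ meets $\mathbf X$, for otherwise it would be a c-connected subset of $A$ strictly containing the c-component $D$. Take the base model on the component $C\supseteq D$. Give each $v\in T\setminus D$ an additional coordinate $t_v$, whether or not $v$ lies in $C$.

In $\mathcal M_1$, the additional coordinates are independent fair bits that no mechanism reads. This model is positive and satisfies (6).

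For $\mathcal M_2$, put a fresh fair latent bit on each bidirected edge of $G_T$, and let $r_v$ be the sum of the fresh bits at $v$. Choose a child $c(u)\in T$ of every $u\in T\setminus D$. In topological order, define
$$t_v=r_v+\sum_{u:\,c(u)=v}t_u\qquad(v\in T).\tag{7}$$
A vertex of $T\setminus D$ displays $t_v$ as its additional coordinate. A vertex of $D$ does not display $t_v$, but replaces $\xi_v$ by $\xi_v+t_v$ in (4). Each mechanism reads only its parents and incident latent variables, so this is a model for $G$.

*The observational distributions agree.* The system (7) is triangular, so $r\mapsto t$ is a bijection. Adding its equations gives $\sum_{v\in T}r_v=\sum_{v\in D}t_v$. By the parity fact, $t$ is uniform subject to $(t_v)_{v\in D}$ being even. In particular, the displayed bits are independent and fair.

Now condition on $t$. The latent bits of the base model enter (4) only through their sums at the vertices. Since $D$ is a c-component of $A$, these sums on $D$ form a uniform even vector, independent of the sums elsewhere. Adding the fixed even vector $(t_v)_{v\in D}$ leaves their law unchanged. Hence the base coordinates have their original law for every value of $t$, and the two models have the same $P(\mathbf V)$.

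*The queries differ.* Under $do(\mathbf x)$, the bits $t_v$ on the nonempty set $T\cap\mathbf X$ are fixed. By the parity fact, $(r_v)_{v\in T\setminus\mathbf X}$ are independent fair bits. By triangularity, so are $(t_v)_{v\in T\setminus\mathbf X}$. Conditionally on the displayed bits, the base coordinates therefore follow the base model with independent fair noise on $D$. Thus $P_{\mathbf x}(E\mid\mathbf w)=1/2$ in $\mathcal M_2$, while $\mathcal M_1$ satisfies (6). ∎

### A.3 PROOF OF COROLLARY 3.5

All observed parents of $R$ lie in $\mathbf X\cup\mathbf Z$, and each vertex of $R$ has a directed path inside $R$ to $\mathbf Y\cup(\mathbf W\setminus\mathbf Z)$. So $R$ is exactly the set of ancestors of $\mathbf Y\cup(\mathbf W\setminus\mathbf Z)$ in $G_{\mathbf V\setminus(\mathbf X\cup\mathbf Z)}$. By (1), the right side of (3) is $P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf w\setminus\mathbf z)$. This proves the stated equality.

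Suppose that $\mathbf Z'\subseteq\mathbf W$ contains a vertex $z\in R$, and take the base model on the component $C$ of $z$. No mechanism reads $\mathbf W$, so intervening on $\mathbf Z'$ amounts to summing out its bits. Summing (5) over $b_z$ leaves a uniform law. The bits $(b_v)_{v\in C\cap\mathbf Y}$ are thus uniform under $P_{\mathbf x,\mathbf z'}(\,\cdot\mid\mathbf w\setminus\mathbf z')$. By (6), they are not uniform under $P_{\mathbf x}(\,\cdot\mid\mathbf w)$. Hence every set for which the equality holds lies in $\mathbf Z$.

Given $F'\subset F$ as in the statement, the description of $R$ above shows that $F'$ lies in $R$, and hence in one c-component $D$ of $R$. The set $F\cup D$ is ancestral confounded for $D$ and meets $\mathbf X\cup\mathbf Z$. So $T_D\neq D$.

Conversely, suppose that $T_D\ne D$ for a c-component $D$ of $R$. Let $F'$ be $D$ with its bidirected edges. Let $F$ be $T_D$ with its bidirected edges and the arrows $u\to c(u)$ of Section A.2. These C-forests both have root set $D\subseteq R$, and $F$ meets $\mathbf X$. Theorem 3.4 completes the proof. ∎

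### A.4 PROOF OF LEMMA 3.6

By Theorem 3.4, $R$ is closed. If $D$ is the c-component of $R$ containing $K$, then $T_K\subseteq T_D=D\subseteq R$. It remains to show that $S$ has no child in $R$.

Suppose it has one. Go from $S$ to that child and then along a path in $\Gamma$ to $Y$. Let $v$ be the first vertex after $S$ that is an ancestor of $Y$ in $\Gamma$. Replace the part after $v$ by a directed path in $\Gamma$ from $v$ to $Y$. By the choice of $v$, no vertex is repeated.

The new path avoids $\mathbf X$. Vertices of $\mathbf W$ occur on it only as colliders, since they have no outgoing directed edges in $\Gamma$. Every collider precedes $v$, so it is not an ancestor of $Y$ in $\Gamma$ and must be an ancestor of $\mathbf W$. The path is therefore active, which contradicts invariance. ∎

### A.5 PROOF OF THEOREM 3.7

Fix a graph surgery estimator with relevant set $R$. By Lemma 3.6, step 1 does not fail. Suppose that nothing is recorded. Pass (a) then shows that $T_Y=\{Y\}$ and that $Y$ has no parent. Moreover, no seed is accepted, so $T=\{Y\}$ throughout and no seed is skipped.

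If $R=\{Y\}$, then by (3) and (1) the estimator equals $Q[\{Y\}]=P(Y)$, which is excluded. Hence $Y$ has a neighbor $H\in R$ in $\Gamma$, which is a child or a bidirected neighbor. The corresponding seed $K$ lies in $R$, so $S\notin Pa(T_K)$ by Lemma 3.6.

The set $\{Y\}\cup T_K$ is also closed. If $Y\in T_K$, this is Lemma 3.2. Otherwise $K=\{H\}$ with $Y\to H$, and the maximality of $T_K$ rules out a bidirected edge from $Y$ to $T_K$. The c-components are then $T_Y$ and $T_K$, and both are closed. So $K$ is accepted, a contradiction. ∎

### A.6 PROOF OF THEOREM 3.8

Steps 1, 3 and 4 ensure that $T$ is closed and $S\notin Pa(T)$. Put $\mathbf X=Pa(T)$.

*Identifiability.* By (1), $P(T\mid do(\mathbf X))=Q[T]$, which is identifiable by Lemma 3.2. The recorded query is obtained from it by marginalizing and conditioning.

*Invariance.* An active path from $S$ to $Y$ in $G_{\overline{\mathbf X}}$ begins with an edge $S\to v$, where $v\notin\mathbf X$. Following it to the first collider, or to $Y$ if there is none, shows that $v$ is an ancestor of $\{Y\}\cup\mathbf W\subseteq T$ in $G_{\overline{\mathbf X}}$. Since $\mathbf X=Pa(T)$, this forces $v\in T$, contrary to $S\notin Pa(T)$.

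*Difference from $P(Y)$.* If a seed was accepted, $\mathbf W$ contains a neighbor of $Y$, and we take an edge joining them. Otherwise $T=T_Y$, and the nonempty set $\mathbf W\cup\mathbf X$ consists of ancestors of $Y$. In that case we take a shortest directed path from this set to $Y$.

Pass noisy copies of a fair bit along the chosen edge or path, flipping each copy with probability $1/4$. For a bidirected edge, both ends copy the latent bit. Let all other variables be independent fair bits. In this positive model the query varies with the value of the endpoint in $\mathbf W\cup\mathbf X$, so it differs from $P(Y)$. ∎

### A.7 PROOF OF THEOREM 4.1

The algorithm computes $T_Y$ and one set $T_K$ per seed. Every c-component of $T\cup T_K$, except the one containing $T_K$, is already a c-component of the closed set $T$. Testing closedness therefore takes one further MACS computation per seed. Lemma 3.2 gives the time bound. Each of the three greedy passes has at most $n$ rounds with at most $n$ candidates each, and all its queries come from its single identifiable factor $Q[T]$. ∎
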